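# Exact Limits of Outlier Hypothesis Testing from Pairwise Gaussian-Kernel MMDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the fixed-length outlier hypothesis tests of Zhu and Zhou can be improved by tests that, like theirs, see $M$ continuous sequences only through their pairwise empirical maximum mean discrepancies (MMDs). The kernel is Gaussian, $M$ is fixed, and the sequence length grows. For a known number $s<M/2$ of outliers, we find the best misclassification exponent of such tests for every pair of densities. A low-complexity distribution-free test attains at least the fraction $1/s$ of this exponent for every pair, and no distribution-free test guarantees a larger fraction. For $M\ge 2s+3$, we construct pairs on which the new test improves the exponent of the Zhu–Zhou test by a factor arbitrarily close to $M-2s$. On these pairs the iterations of their test leave its exponent unchanged, which disproves their claim that iterating strictly helps whenever $s<M/3$. For an unknown number of outliers, we find the exact tradeoff between the false alarm and false reject exponents of MMD-based tests. If two outliers are possible, we also show that not knowing the count can reduce the exponent of distribution-free MMD-based testing from infinite to arbitrarily small.

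## I. Introduction

In outlier hypothesis testing (OHT), a minority of $M$ observed sequences follow an anomalous pdf $f_{\rm A}$, the others follow a nominal pdf $f_{\rm N}$, and one must find the minority without knowing either pdf. The model covers tasks such as locating infected computers in a network or vacant channels in a wireless system [7].

For discrete sequences, Li, Nitinawarat and Veeravalli [2] showed that the optimal exponent with known distributions and a known outlier count is twice the Bhattacharyya distance, and that a universal test approaches it as $M\to\infty$. Zhou, Wei and Hero [3] studied tests with a reject option, and low-complexity tests were given in [4]–[6]. For continuous sequences, Zou *et al.* [7] built tests from the MMD metric [8], and further MMD tests appeared in [9], [10]. Zhu and Zhou [1] recently gave a low-complexity test with exponent at least $\mathrm{MMD}^4(f_{\rm N},f_{\rm A})/96$ for the Gaussian kernel. They also state that its iterations strictly increase the exponent when $s<M/3$.

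The exponents in [1], [7], [9], [10] are achievability bounds. They do not reveal whether a better use of the same MMD statistics could achieve more. The converse in [7] concerns a different question, namely how the sequence length must grow with $M$.

We supply the missing converse for the Gaussian kernel and fixed $M$. It holds for every pair of pdfs and every measurable rule applied to the pairwise MMDs, including rules designed with knowledge of the pair (Theorem 1). For known $s$, the least factor that a distribution-free test must lose against this benchmark is exactly $s$, and a trimmed-mean test achieves it (Theorem 2). In contrast, when $M\ge2s+3$, the test of [1] loses a factor of at least $M-2s$ however long it iterates (Theorem 3).

For an unknown outlier count, the same converse gives the optimal tradeoff between false alarms and false rejects among MMD-based tests (Theorem 4). It also shows that their penalty for not knowing the count is unbounded once two outliers are possible (Theorem 5).

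We borrow several ideas. Measuring a universal test by the fraction of an optimal exponent that it guarantees is the competitive minimax criterion of Feder and Merhav [12]. Sanov's theorem was applied to one- and two-sample MMD tests in [11]. Selection by robust pairwise comparisons of distances resembles the tournaments of Lugosi and Mendelson [13]. Our converse obtains a density by varying a few samples, in the spirit of the stratification method [14].

## II. Basics

### Notation

Logarithms are natural, $[M]=\{1,\dots,M\}$, $\mathrm{KL}$ denotes relative entropy, and $\inf\emptyset=\infty$. We identify a pdf on $\mathbb R$ with its distribution.

### A. Problem Formulation

Fix $M\ge3$ and distinct pdfs $f_{\rm N},f_{\rm A}$. We observe independent sequences $Y_1^n,\dots,Y_M^n$. Under hypothesis $\mathrm H_{\mathcal B}$, with law $\mathbb P_{\mathcal B}$, the sequence $Y_i^n$ is i.i.d. from $f_{\rm A}$ if $i\in\mathcal B$ and from $f_{\rm N}$ otherwise. A test $\Phi=(\Phi_n)$ is a sequence of measurable, possibly randomized decision rules. It is *distribution-free* if it does not depend on $(f_{\rm N},f_{\rm A})$. The *exponent* of probabilities $p_n$ is $\liminf_n-\frac1n\log p_n$.

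*1) Case of Known Number of Outliers:* Here $\mathcal B$ ranges over the family $\mathcal S_s$ of $s$-subsets of $[M]$, where $1\le s<M/2$. We write $\mathrm E(\Phi)$ for the smallest exponent of $\mathbb P_{\mathcal B}\{\Phi_n\ne\mathrm H_{\mathcal B}\}$ over $\mathcal B\in\mathcal S_s$. Its dependence on the pair of pdfs is suppressed.

*2) Case of Unknown Number of Outliers:* Here $\mathcal B$ ranges over $\mathcal S=\bigcup_{t\in[T]}\mathcal S_t$, where $T<M/2$. There is also a null hypothesis $\mathrm H_{\rm r}$ under which all sequences are nominal. Under $\mathrm H_{\mathcal B}$, the exponents of declaring a wrong set and of declaring $\mathrm H_{\rm r}$ are $\mathrm E_{\beta_{\mathcal B}}$ and $\mathrm E_{\zeta_{\mathcal B}}$. Under $\mathrm H_{\rm r}$, the exponent of a false alarm is $\mathrm E_{\rm FA}$.

### B. MMD Metric

We use the kernel $k(x,y)=e^{-(x-y)^2/2}$. Other bandwidths follow by rescaling. Let $\mathcal H$ be its reproducing kernel Hilbert space, $\varphi(x)=k(x,\cdot)$, and $\mu_P=\int\varphi\,dP$. Then $\mathrm{MMD}(P,Q)=\|\mu_P-\mu_Q\|$.

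Let $\hat Q_i$ be the empirical distribution of $Y_i^n$, and let $Z_i=\mu_{\hat Q_i}$. For $i\ne j$, the unbiased statistic $\mathrm{MMD}^2(Y_i^n,Y_j^n)$ used in [1] equals

$$D_{ij}=\|Z_i-Z_j\|^2-\frac{2-\|Z_i\|^2-\|Z_j\|^2}{n-1}.\tag{1}$$

We put each sequence at distance $D_{ii}:=0$ from itself.

**Definition 1.** A test is *MMD-based* if each $\Phi_n$ depends on the data only through $\mathbf D=(D_{ij})_{i<j}$.

Pooling sequences does not leave this class. For disjoint $\mathcal U,\mathcal V\subset[M]$ of sizes $u,v$, expanding the unbiased statistic of the two pools gives

$$\mathrm{MMD}^2(Y_{\mathcal U},Y_{\mathcal V})=\frac1{uv}\sum_{i\in\mathcal U,\,j\in\mathcal V}D_{ij}-\frac{n\,\Sigma_{\mathcal U}}{u(un-1)}-\frac{n\,\Sigma_{\mathcal V}}{v(vn-1)},\tag{2}$$

where $\Sigma_{\mathcal U}$ is the sum of $D_{ij}$ over $i<j$ in $\mathcal U$. The tests of [1], [7] and the fixed-length exhaustive-search tests of [10] are therefore MMD-based.

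## III. Main Results

### A. Main Results for the Known Number of Outliers

#### 1) Test Design and Asymptotic Intuition

Our test, denoted by $\Phi^{\rm TM}$, compares two sequences using their distances to all the others.

> **Algorithm 1: Trimmed-mean test**
>
> **Input:** $\mathbf D$ and $s$.
>
> 1. To compare $i$ with $j$, list the $M-2$ numbers $D_{ir}-D_{jr}$, $r\notin\{i,j\}$. Delete the $s-1$ largest and the $s-1$ smallest. Let $\Delta_{ij}=-\Delta_{ji}$ be the mean of the remaining $M-2s$.
> 2. Run merge sort on $[M]$, placing $i$ before $j$ when $\Delta_{ij}>0$ and breaking ties by index.
> 3. Declare the first $s$ indices to be the outliers.

Given $\mathbf D$, this takes $O(M^2\log M)$ operations with linear-time selection. The comparisons need not be transitive.

A test that measures distances from one reference sequence can fail when that sequence is atypical. In Algorithm 1, trimming neutralizes the other $s-1$ outliers, so a wrong comparison requires $M-2s$ nominal references to mislead on average.

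For the converse, suppose that the outliers look like samples from $P$, another $s$ sequences look like samples from $Q$, and the remaining $M-2s$ look like samples from $R$. If $P$ and $Q$ are equally far from $R$, the pairwise distances do not tell which group of size $s$ is anomalous.

#### 2) Theoretical Results and Discussions

For a tuple of distributions $\mathbf Q=(Q_1,\dots,Q_M)$, let $d(\mathbf Q)=(\mathrm{MMD}^2(Q_i,Q_j))_{i<j}$, and define its cost under $\mathrm H_{\mathcal B}$ by

$$C_{\mathcal B}(\mathbf Q)=\sum_{i\in\mathcal B}\mathrm{KL}(Q_i\|f_{\rm A})+\sum_{i\notin\mathcal B}\mathrm{KL}(Q_i\|f_{\rm N}).$$

For $a,b>0$, define

$$\mathrm E^*=\inf_{\substack{\mathcal B\ne\mathcal B'\text{ in }\mathcal S_s\\ d(\mathbf Q)=d(\mathbf Q')}}\max\{C_{\mathcal B}(\mathbf Q),C_{\mathcal B'}(\mathbf Q')\},\tag{3}$$

$$\Gamma(a,b)=\inf_{\mathrm{MMD}(P,R)\le\mathrm{MMD}(Q,R)}\big\{a\,\mathrm{KL}(P\|f_{\rm A})+a\,\mathrm{KL}(Q\|f_{\rm N})+b\,\mathrm{KL}(R\|f_{\rm N})\big\}.\tag{4}$$

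**Theorem 1.** *For every pair of distinct pdfs, the supremum of $\mathrm E(\Phi)$ over all MMD-based tests, which may depend on the pair, equals $\mathrm E^*$. Moreover,*

$$\Gamma(1,M-2s)\le\mathrm E(\Phi^{\rm TM})\le\mathrm E^*\le\Gamma(s,M-2s)\le s\,\Gamma(1,M-2s).\tag{5}$$

The proof is in Appendix B. A large deviation principle alone does not give the converse. The entries of $\mathbf D$ are real numbers, and a test might recover other features of the data from their low-order digits. Lemma 2 in Appendix A shows that this cannot improve the exponent, with no smoothness assumption on the pdfs.

For $s=1$, all terms of (5) coincide. In this case Algorithm 1 selects the largest row sum of $(D_{ij})$, which by (2) is the single-outlier test of Zou *et al.* [7]. That test is thus optimal among MMD-based tests for all pairs simultaneously, and its exact exponent is $\Gamma(1,M-2)$.

To compare with the bound in [1], note that $\|\varphi(x)-\varphi(y)\|\le\sqrt2$, so Pinsker's inequality gives $\mathrm{KL}\ge\mathrm{MMD}^2$. The constraint in (4) implies

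$$\mathrm{MMD}(f_{\rm N},f_{\rm A})\le\mathrm{MMD}(P,f_{\rm A})+\mathrm{MMD}(Q,f_{\rm N})+2\,\mathrm{MMD}(R,f_{\rm N}).$$

The Cauchy–Schwarz inequality then yields

$$\Gamma(1,b)\ge\frac{b}{2b+4}\,\mathrm{MMD}^2(f_{\rm N},f_{\rm A}).\tag{6}$$

Since $\mathrm{MMD}^2\le2$, the guarantee for $\Phi^{\rm TM}$ is always at least eight times the bound in [1].

We next show that the factor $s$ in (5) is unavoidable. Define the *loss factor* of a distribution-free test by

$$\rho(\Phi)=\inf\{\rho>0:\ \mathrm E^*\le\rho\,\mathrm E(\Phi)\text{ for all pairs }(f_{\rm N},f_{\rm A})\}.$$

**Theorem 2.** *For every $0<\rho<s$, there are two pairs of everywhere positive pdfs such that every distribution-free test, MMD-based or not, has $\mathrm E^*>\rho\,\mathrm E(\Phi)$ on at least one of them. Consequently,*

$$\min_\Phi\rho(\Phi)=\rho(\Phi^{\rm TM})=s.$$

The proof is in Appendix C. Neither exhaustive search nor access to the raw samples can improve the loss factor of Algorithm 1.

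We now turn to [1, Algorithm 1]. It chooses a random *start* sequence, ranks all sequences by decreasing empirical MMD from the start, and takes the one of rank $\lceil M/2\rceil$ as its *reference*. Each round declares the $s$ sequences farthest from the reference and *retains* the others. Between rounds, the reference is replaced by the retained sequence with the smallest empirical MMD to the pool of the other retained sequences.

Let $\Phi(l)$ denote this test with $l$ updates of the reference. We allow $l$ to depend on the data, which covers running the loop until convergence.

**Theorem 3.**

1. *Let $M\ge2s+3$. For every $\varepsilon>0$, there is a pair of pdfs such that, for every $l$,*
$$\mathrm E(\Phi(l))=\mathrm E(\Phi(0))<\infty,\qquad \mathrm E(\Phi^{\rm TM})\ge(M-2s-\varepsilon)\,\mathrm E(\Phi(l)).$$
*In particular, $\rho(\Phi(l))\ge M-2s$.*
2. *If $s=1$ and $M\ge5$, then $\rho(\Phi(l))=M-2$ for every $l$.*
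3. *If $s\ge2$, there is a pair on which $\Phi^{\rm TM}$ makes no error for large $n$, while $\Phi(0)$ and the known-count test of [7] have finite exponents. Both tests therefore have infinite loss factor.*

The proof is in Appendix D. Part 1 contradicts the second assertion of [1, Theorem 1] for every $(M,s)$ with $s<M/3$ and $M\ge5$. The derivation in [1] passes from a strict inequality between probabilities to a strict inequality between their exponents, which does not follow. Our example does not contradict the first assertion of that theorem.

### B. Main Results for the Unknown Number of Outliers

#### 1) Test Design and Asymptotic Intuition

The detection phase in [1] thresholds the largest pairwise MMD. We instead threshold pooled statistics, which also appear in [7]. Given $\tau_1,\dots,\tau_T$, declare $\mathrm H_{\rm r}$ if and only if

$$\mathrm{MMD}^2(Y_{\mathcal B},Y_{[M]\setminus\mathcal B})<\tau_{|\mathcal B|}\quad\text{for all }\mathcal B\in\mathcal S.\tag{7}$$

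Otherwise apply any identification rule. Rule (7) enumerates $\mathcal S$, so its complexity is polynomial in $M$ only for fixed $T$.

By convexity, the least costly false alarms and false rejects of this rule both consist of two tight clusters. Such a configuration presents a single number to an MMD-based test: the distance between the clusters.

#### 2) Theoretical Results and Discussions

For $\alpha>0$ and $t\in[T]$, let

$$\lambda_t(\alpha)=\max\{\mathrm{MMD}^2(P,R):\ t\,\mathrm{KL}(P\|f_{\rm N})+(M-t)\,\mathrm{KL}(R\|f_{\rm N})\le\alpha\},$$

$$G_t(\alpha)=\inf\{t\,\mathrm{KL}(P\|f_{\rm A})+(M-t)\,\mathrm{KL}(R\|f_{\rm N}):\ \mathrm{MMD}^2(P,R)\le\lambda_t(\alpha)\}.$$

**Theorem 4.** *For every pair of distinct pdfs, every MMD-based test with $\mathrm E_{\rm FA}>\alpha$ satisfies $\mathrm E_{\zeta_{\mathcal B}}\le G_{|\mathcal B|}(\alpha)$ for all $\mathcal B\in\mathcal S$. Rule (7) with $\tau_t=\lambda_t(\alpha)+\gamma$, $\gamma>0$, has $\mathrm E_{\rm FA}>\alpha$ and approaches all these bounds as $\gamma\downarrow0$.*

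These thresholds depend on $f_{\rm N}$ and $\alpha$, but not on $f_{\rm A}$.

**Theorem 5.** *Let $T\ge2$ and $\varepsilon>0$. There are two pairs of pdfs with the following properties.*

1. *On both pairs, for any known number of outliers, $\Phi^{\rm TM}$ makes no error for large $n$.*
2. *Every distribution-free MMD-based test for an unknown number of outliers has $\min\{\mathrm E_{\beta_{\mathcal B}},\mathrm E_{\zeta_{\mathcal B}}\}\le\varepsilon$ on one of the pairs, for some $\mathcal B$ with $|\mathcal B|\in\{1,2\}$.*

Both theorems are proved in Appendix E. The comparison of achievability bounds in [1] shows no penalty for an unknown count when the detection threshold is small. Theorem 5 shows that the actual penalty can be unbounded even with no constraint on false alarms.

## IV. Numerical Results

We evaluate our formulas at $M=10$, the value used in [1]. No simulation is involved. Theorems 2 and 3 give the following loss factors.

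| Test | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|
| Test of [7] | $1$ | $\infty$ | $\infty$ | $\infty$ |
| Test of [1], no updates | $8$ | $\infty$ | $\infty$ | $\infty$ |
| Test of [1], any number of updates | $8$ | $\ge6$ | $\ge4$ | $\ge4$ |
| $\Phi^{\rm TM}$ (best possible) | $1$ | $2$ | $3$ | $4$ |

For the example in [1], with $s=2$, $f_{\rm N}=\mathcal N(0,1)$ and $f_{\rm A}=\mathcal N(1.5,1)$, we have $\mathrm{MMD}^2=\frac2{\sqrt3}(1-e^{-3/8})\approx0.361$. The bound in [1] is about $0.00136$, whereas

$$0.135\le\mathrm E(\Phi^{\rm TM})\le\mathrm E^*\le0.5625.$$

The lower bound follows from (5) and (6). The upper bound follows from (3) by assigning $\mathcal N(0.75,1)$ to one outlier and one nominal sequence.

## V. Conclusion

For the Gaussian kernel and a fixed number of sequences, we found the best misclassification exponent obtainable from pairwise MMDs when the outlier count $s$ is known. Not knowing the densities costs a factor of exactly $s$ in the worst case, and low complexity adds nothing to this factor. For an unknown count, we found the optimal detection tradeoff of MMD-based tests and, for $T\ge2$, an unbounded identification penalty.

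Two questions remain. The exact loss factor of the iterated test of [1] is open for $s\ge2$. It is also open whether the tradeoff in Theorem 4 can be attained in time polynomial in both $M$ and $T$.

## References

[1] L. Zhu and L. Zhou, "Exponentially consistent low-complexity outlier hypothesis testing for continuous sequences," arXiv:2601.19248, 2026.

[2] Y. Li, S. Nitinawarat, and V. V. Veeravalli, "Universal outlier hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 60, no. 7, pp. 4066–4082, 2014.

[3] L. Zhou, Y. Wei, and A. O. Hero, "Second-order asymptotically optimal outlier hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 68, no. 6, pp. 3585–3607, 2022.

[4] Y. Bu, S. Zou, and V. V. Veeravalli, "Linear-complexity exponentially-consistent tests for universal outlying sequence detection," *IEEE Trans. Signal Process.*, vol. 67, no. 8, pp. 2115–2128, 2019.

[5] J. Diao, J. Wang, and L. Zhou, "Exponentially consistent low complexity tests for outlier hypothesis testing," arXiv:2505.00558, 2025.

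[6] B. C. Geiger, T. Koch, J. Mihaljević, and M. Toller, "Universal outlier hypothesis testing via mean- and median-based tests," arXiv:2601.00712, 2026.

[7] S. Zou, Y. Liang, H. V. Poor, and X. Shi, "Nonparametric detection of anomalous data streams," *IEEE Trans. Signal Process.*, vol. 65, no. 21, pp. 5785–5797, 2017.

[8] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.*, vol. 13, pp. 723–773, 2012.

[9] Y. Bu, S. Zou, Y. Liang, and V. V. Veeravalli, "Universal outlying sequence detection for continuous observations," arXiv:1509.07040, 2015.

[10] L. Zhu and L. Zhou, "Exponentially consistent outlier hypothesis testing for continuous sequences," *IEEE Trans. Inf. Theory*, 2025; arXiv:2405.01161.

[11] S. Zhu, B. Chen, Z. Chen, and P. Yang, "Asymptotically optimal one- and two-sample testing with kernels," arXiv:1908.10037, 2019.

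[12] M. Feder and N. Merhav, "Universal composite hypothesis testing: A competitive minimax approach," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, pp. 1504–1517, 2002.

[13] G. Lugosi and S. Mendelson, "Sub-Gaussian estimators of the mean of a random vector," *Ann. Statist.*, vol. 47, no. 2, pp. 783–794, 2019.

[14] Yu. A. Davydov, M. A. Lifshits, and N. V. Smorodina, *Local Properties of Distributions of Stochastic Functionals*. AMS, 1998.

[15] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

## Appendix

### A. Two Lemmas

We use the following standard properties of the Gaussian kernel; see [15, Ch. 4] and [11].

- **(K1)** The map $\varphi$ is smooth, with $\|\varphi(x)\|=\|\varphi'(x)\|=1$. Hence $\|\varphi(x)-\varphi(y)\|\le|x-y|$, and $|g(x)|,|g'(x)|\le\|g\|$ for $g\in\mathcal H$.
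- **(K2)** Every $g\in\mathcal H$ is real-analytic and vanishes at infinity. Hence $g=0$ if $g$ is constant, or $g'$ vanishes, on a set of positive Lebesgue measure.
- **(K3)** The vectors $\varphi(x)$, $x\in\mathbb R$, are linearly independent. The map $P\mapsto\mu_P$ is continuous from the weak topology to the norm topology.

For a tuple of pdfs $\mathbf f=(f_1,\dots,f_M)$, let $\mathbb P_{\mathbf f}$ be the law under which $Y_i^n$ is i.i.d. from $f_i$. Put $C_{\mathbf f}(\mathbf Q)=\sum_i\mathrm{KL}(Q_i\|f_i)$.

**Lemma 1** (Sanov's theorem and change of measure; see [16, Secs. 4.1, 4.2, 6.2])**.**

*(a) The sublevel sets of $C_{\mathbf f}$ are weakly compact. If weakly closed sets $\mathcal F_n$ decrease to $\mathcal F$, then $\inf_{\mathcal F_n}C_{\mathbf f}\uparrow\inf_{\mathcal F}C_{\mathbf f}$, and $\mathbb P_{\mathbf f}\{\hat{\mathbf Q}\in\mathcal F_n\}$ has exponent at least $\inf_{\mathcal F}C_{\mathbf f}$.*

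*(b) If $C_{\mathbf f}(\mathbf Q)<\infty$ and $\mathbb P_{\mathbf Q}(\mathcal T_n)\to1$, then $\mathbb P_{\mathbf f}(\mathcal T_n)\ge e^{-nC_{\mathbf f}(\mathbf Q)-o(n)}$.*

The next lemma is the main tool for the converses.

**Lemma 2.** *Suppose that $d(\mathbf Q)=d(\mathbf Q')$ and that $C=C_{\mathbf f}(\mathbf Q)$ and $C'=C_{\mathbf f'}(\mathbf Q')$ are finite. For any Borel functions $\psi_n$ with values in $[0,1]$, either $\mathbb E_{\mathbf f}[\psi_n(\mathbf D)]$ has exponent at most $C$, or $\mathbb E_{\mathbf f'}[1-\psi_n(\mathbf D)]$ has exponent at most $C'$.*

*Proof.* We show that both laws of $\mathbf D$ give substantial mass to every large subset of one common ball, whose radius is of order $1/n$.

*Step 1: reduction to linearly independent embeddings.* For a distribution $Q$ with a density, let

$$V_Q=\Big\{\int\varphi\,h\,dQ:\ h\text{ bounded},\ \int h\,dQ=0\Big\}.\tag{8}$$

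If $g\perp V_Q$, taking $h=g-\int g\,dQ$ shows that $g$ is $Q$-almost surely constant. Then $g=0$ by (K2). Thus $V_Q$ is a dense, and hence infinite-dimensional, subspace of $\mathcal H$.

Choose successively unit vectors $e_i=\int\varphi\,h_i\,dQ_i\in V_{Q_i}$ that are orthogonal to each other and to every $\mu_{Q_j}$. For small $\tau>0$, replace $Q_i$ by $(1+\tau h_i)Q_i$. The new embeddings $\mu_{Q_i}+\tau e_i$ are linearly independent, and every entry of $d(\mathbf Q)$ increases by $2\tau^2$.

Treat $\mathbf Q'$ in the same way, with the same $\tau$. The equality $d(\mathbf Q)=d(\mathbf Q')$ is preserved. By dominated convergence, the costs tend to $C$ and $C'$ as $\tau\to0$. We may therefore assume that the vectors $z_i=\mu_{Q_i}$ are linearly independent, and likewise for $\mathbf Q'$.

*Step 2: blocks of samples that move $\mathbf D$ in every direction.* Put $m=\binom M2$ and $\xi=n(\mathbf D-d(\mathbf Q))\in\mathbb R^m$. Let $v_i(x)\in\mathbb R^m$ have coordinate $2(z_i-z_j)'(x)$ at each pair $\{i,j\}$ containing $i$, and zero at the other pairs.

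Let $\mathcal X_i$ consist of the Lebesgue points $x$ of $f_i$ that lie in the support of $Q_i$ and satisfy $f_i(x)>0$. Since $Q_i\ll f_i$, we have $Q_i(\mathcal X_i)=1$, so $\mathcal X_i$ has positive Lebesgue measure.

The vectors $v_i(x)$, for $i\in[M]$ and $x\in\mathcal X_i$, span $\mathbb R^m$. Indeed, if $c$ is orthogonal to all of them, (K2) gives $\sum_{j\ne i}c_{ij}(z_i-z_j)=0$ for each $i$, and hence $c=0$.

Choose a basis $v_{i_1}(x_1),\dots,v_{i_m}(x_m)$. Let $J$ be the matrix with these columns, and set $\kappa=\|J^{-1}\|$ and $w^\circ=(x_1,\dots,x_m)$.

Form $N=\lfloor n/m\rfloor$ disjoint *blocks* of $m$ sample positions, with the $\ell$-th position of each block in sequence $i_\ell$. Under $\mathbb P_{\mathbf f}$, each block has density $p(w)=\prod_\ell f_{i_\ell}(w_\ell)$. With $c_0=2^{-m}p(w^\circ)>0$, the set $\mathcal G=\{p\ge c_0\}$ has Lebesgue density one at $w^\circ$.

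*Step 3: redrawing one block.* Write $\mathbb B(x,r)$ for a closed ball in $\mathbb R^m$ and $\omega_r$ for its volume. By (1), the derivative of $\xi_{ij}$ with respect to a sample $x$ of sequence $i$ is

$$2(Z_i-Z_j)'(x)+\frac{2Z_i'(x)}{n-1}.$$

Fix the data, and let $\Xi(w)$ be the value of $\xi$ after a given block is set to $w$. Changing the block moves each $Z_i$ by at most $2m/n$. By (K1), there is therefore a $\theta>0$ such that, for large $n$,

$$\max_i\|Z_i-z_i\|\le\theta\quad\Longrightarrow\quad\|\nabla\Xi-J\|\le\frac1{2\kappa}\ \text{ on }\mathbb B(w^\circ,\theta).\tag{9}$$

On this ball, $\Xi$ is then Lipschitz with constant $\Lambda=\|J\|+1/(2\kappa)$. For every sufficiently small $r>0$, the ball $U=\mathbb B(w^\circ,7\kappa r)$ lies in $\mathbb B(w^\circ,\theta)$ and satisfies $\Lambda^m\,\mathrm{vol}(U\setminus\mathcal G)\le\omega_r/4$. Fix one $r$ that is small enough for both $(\mathbf f,\mathbf Q)$ and $(\mathbf f',\mathbf Q')$.

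Call a block *ready* if its current value $w_0$ lies in $\mathbb B(w^\circ,\kappa r)$. Assume the premise of (9) and take a ready block. For $y\in\mathbb B(\xi,3r)$, the map $w\mapsto w+J^{-1}(y-\Xi(w))$ is a $\frac12$-contraction of $\mathbb B(w_0,6\kappa r)\subset U$ into itself. Its fixed point solves $\Xi(w)=y$. Hence $\Xi(U)\supset\mathbb B(\xi,3r)$.

Let $A\subset\mathbb B(\xi,3r)$ be a Borel set of volume at least $\omega_r/2$. The image of $U\setminus\mathcal G$ has volume at most $\omega_r/4$, so the image of $U\cap\mathcal G\cap\Xi^{-1}(A)$ has volume at least $\omega_r/4$. Redrawing the block from $p$ therefore moves $\xi$ into $A$ with probability at least

$$\pi_0:=c_0\,\omega_r/(4\Lambda^m)>0.\tag{10}$$

*Step 4: reaching a prescribed set.* Let $A_n\subset\mathbb B(0,r)$ be any Borel set of volume at least $\omega_r/2$, and put $K=\lfloor n^{3/4}\rfloor$. Let $\mathcal T_n$ be the event that $\max_i\|Z_i-z_i\|\le n^{-1/3}$ and at least $K$ blocks are ready.

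Under $\mathbb P_{\mathbf Q}$, we have $\mathbb E\|Z_i-z_i\|^2\le1/n$, and the blocks are independently ready with a fixed positive probability. Hence $\mathbb P_{\mathbf Q}(\mathcal T_n)\to1$. On $\mathcal T_n$, we have $|\xi|=O(n^{2/3})$.

Consider the Markov chain on data sets that at each step chooses uniformly among $N+1$ actions: redraw one of the $N$ blocks from $p$, or do nothing. This chain preserves $\mathbb P_{\mathbf f}$. From any point of $\mathcal T_n$, it can proceed as follows, using a new ready block for each redraw.

- While $|\xi|>2r$, move into $\mathbb B(\xi-2r\xi/|\xi|,\,r)$. This reduces $|\xi|$ by at least $r$.
- Once $|\xi|\le2r$, move into $A_n\subset\mathbb B(\xi,3r)$.
- Do nothing for the rest of the $K$ steps.

Only $O(n^{2/3})\le K$ redraws are needed. The embeddings move by at most $2mK/n=o(1)$ in total, so (10) applies throughout. By stationarity and Lemma 1(b),

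$$\mathbb P_{\mathbf f}\{\xi\in A_n\}\ge\mathbb P_{\mathbf f}(\mathcal T_n)\Big(\frac{\pi_0}{N+1}\Big)^{K}\ge e^{-nC-o(n)}.\tag{11}$$

The same bound holds under $\mathbb P_{\mathbf f'}$ with $C'$ in place of $C$, for the same statistic $\xi$.

Finally, split $\mathbb B(0,r)$ according to whether $\psi_n(d(\mathbf Q)+\xi/n)\ge1/2$. One part has volume at least $\omega_r/2$. By (11), for each large $n$, either $\mathbb E_{\mathbf f}[\psi_n]\ge e^{-nC-o(n)}$ or $\mathbb E_{\mathbf f'}[1-\psi_n]\ge e^{-nC'-o(n)}$. One alternative occurs infinitely often. ∎

### B. Proof of Theorem 1

*Converse.* Take a feasible point of (3) with finite costs. Apply Lemma 2 with $\psi_n(\mathbf D)$ equal to the conditional probability that the test does not declare $\mathrm H_{\mathcal B}$. Declaring $\mathrm H_{\mathcal B}$ is an error under $\mathrm H_{\mathcal B'}$, so $\mathrm E(\Phi)\le\max\{C_{\mathcal B}(\mathbf Q),C_{\mathcal B'}(\mathbf Q')\}$. Hence $\mathrm E(\Phi)\le\mathrm E^*$.

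*Achievability.* For $0\le t<\mathrm E^*$, the sets $\mathcal K_{\mathcal B}=d(\{C_{\mathcal B}\le t\})$ are nonempty, compact and pairwise disjoint. They are therefore at distance at least some $\gamma>0$ from each other. Declare the $\mathcal B$ for which $\mathcal K_{\mathcal B}$ is nearest to $\mathbf D$.

By (1), for large $n$ an error under $\mathrm H_{\mathcal B}$ implies $\mathrm{dist}(d(\hat{\mathbf Q}),\mathcal K_{\mathcal B})\ge\gamma/4$. This condition defines a closed set on which $C_{\mathcal B}>t$. By Lemma 1(a), the exponent is at least $t$.

*Upper bounds in (5).* Let $(P,Q,R)$ be feasible in (4). Move it along the line segment towards $(f_{\rm A},f_{\rm N},f_{\rm N})$, which is infeasible, until $\mathrm{MMD}(P,R)=\mathrm{MMD}(Q,R)$. By convexity, the cost does not increase.

Take disjoint $\mathcal B,\mathcal B'\in\mathcal S_s$. Let $\mathbf Q$ equal $P$ on $\mathcal B$, $Q$ on $\mathcal B'$, and $R$ elsewhere. Obtain $\mathbf Q'$ by exchanging $P$ and $Q$. Then $d(\mathbf Q)=d(\mathbf Q')$, and both costs in (3) equal the objective of $\Gamma(s,M-2s)$. Thus $\mathrm E^*\le\Gamma(s,M-2s)$. The last inequality in (5) holds term by term.

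*Lower bound in (5).* Suppose that $\Delta_{ij}>0$ for all $i\in\mathcal B$ and $j\notin\mathcal B$. Merging two lists in which the outliers come first then produces another such list. By induction, the output is correct.

An error therefore implies $\Delta_{ij}\le0$ for some $i\in\mathcal B$ and $j\notin\mathcal B$. Exactly $s-1$ entries of the list defining $\Delta_{ij}$ come from outliers $r$. The $t$-th smallest nominal entry is thus at most the $(s-1+t)$-th smallest entry of the whole list. Summing over $t\in[M-2s]$ gives a set $\mathcal R$ of $M-2s$ nominal indices, not containing $j$, with

$$\sum_{r\in\mathcal R}(D_{ir}-D_{jr})\le0.$$

The function $z\mapsto\|Z_i-z\|^2-\|Z_j-z\|^2$ is affine. With $\bar Q$ the average of $\hat Q_r$ over $r\in\mathcal R$, (1) therefore gives

$$\mathrm{MMD}^2(\hat Q_i,\bar Q)\le\mathrm{MMD}^2(\hat Q_j,\bar Q)+\frac2{n-1}.\tag{12}$$

These conditions define a decreasing sequence of closed sets of tuples. On their intersection, $C_{\mathcal B}\ge\Gamma(1,M-2s)$, because convexity gives $\sum_{r\in\mathcal R}\mathrm{KL}(Q_r\|f_{\rm N})\ge(M-2s)\,\mathrm{KL}(\bar Q\|f_{\rm N})$. Lemma 1(a) and a union bound over $(i,j,\mathcal R)$ complete the proof. ∎

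Call a pair of pdfs *separated* if $\mathrm{MMD}(P,R)-\mathrm{MMD}(Q,R)$ has a positive lower bound over all $P$ on the support of $f_{\rm A}$ and all $Q,R$ on the support of $f_{\rm N}$. For a separated pair, (12) is impossible for large $n$. Then $\Phi^{\rm TM}$ makes no error and $\mathrm E^*=\infty$.

### C. Proof of Theorem 2

We use the following consequence of data processing, valid for every Borel set $A$:

$$\mathrm{KL}(Q\|f)\ge Q(A)\log\frac1{f(A)}-\log2.\tag{13}$$

Fix $0<\delta<1/20$ and $L>\log2$. By (K3), the segment joining $\varphi(-\delta)$ and $\varphi(1/2)$ is at some distance $c>0$ from $\varphi(0)$. Choose $0<a<\min\{\delta,c/5\}$, and let $g_x$ be the uniform pdf on $[x,x+a/2]$. Define

$$\text{Pair I:}\quad f_{\rm N}=\tfrac12(g_0+g_{-\delta}),\qquad f_{\rm A}=(1-e^{-L})g_{1/2}+e^{-L}g_a;$$

$$\text{Pair II:}\quad f_{\rm N}=\tfrac12(g_0+g_a),\qquad f_{\rm A}=\tfrac12(g_{1/2}+g_{-\delta}).$$

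*The benchmark is large on both pairs.* Pair II is separated, since $\mathrm{MMD}(P,R)\ge c-3a>2a\ge\mathrm{MMD}(Q,R)$. Hence $\mathrm E^*=\infty$ for Pair II.

For Pair I, take a feasible point of (3) with finite costs, and write $d=d(\mathbf Q)=d(\mathbf Q')$. Choose $i\in\mathcal B\setminus\mathcal B'$, $j\in\mathcal B'\setminus\mathcal B$ and $r\notin\mathcal B\cup\mathcal B'$. Suppose that there is an index $o\in\mathcal B\cap\mathcal B'$. For independent $X_\ell\sim Q_\ell$,

$$\frac{d_{ir}+d_{jo}-d_{io}-d_{jr}}2=\langle\mu_{Q_i}-\mu_{Q_j},\mu_{Q_o}-\mu_{Q_r}\rangle=\mathbb E\int_{X_j}^{X_i}\!\int_{X_r}^{X_o}\partial_x\partial_yk(x,y)\,dy\,dx.$$

The integrand is $(1-(x-y)^2)k(x,y)$, which is positive because all supports lie in an interval of length less than one. The support of $f_{\rm A}$ lies to the right of that of $f_{\rm N}$, so the expression is positive. Under $\mathbf Q'$, the roles of $i$ and $j$ are reversed and the same expression is negative. This contradiction shows that $\mathcal B\cap\mathcal B'=\emptyset$.

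Every $i\in\mathcal B$ is therefore nominal under $\mathrm H_{\mathcal B'}$, so $\mathrm{MMD}(Q_i,Q_r)=\mathrm{MMD}(Q_i',Q_r')\le2\delta$. Let $q_i$ be the mass of $Q_i$ on the support of $g_{1/2}$. By (K1), $\mu_{Q_i}$ is within $2\delta$ of $(1-q_i)\varphi(0)+q_i\varphi(1/2)$, and $\mu_{Q_r}$ is within $\delta$ of $\varphi(0)$. Hence $q_i\|\varphi(1/2)-\varphi(0)\|\le5\delta$. This norm exceeds $0.48$, so $q_i\le11\delta$. Applying (13) to the support of $g_a$, for each $i\in\mathcal B$, gives

$$\mathrm E^*\ge s\big((1-11\delta)L-\log2\big).\tag{14}$$

Given $\rho<s$, choose $\delta$ and $L$ so that the right side exceeds $\rho(L+M\log3)$.

*Making the pdfs positive.* Replace each of the four pdfs $f$ by $(1-\eta)f+\eta\,\mathcal N(0,1)$. As $\eta\to0$, feasible points of (3) with bounded costs are tight by (13). Their weak limit points are feasible by (K3), and relative entropy is jointly weakly lower semicontinuous. The lower limit of $\mathrm E^*$ is therefore at least its value at $\eta=0$. Fix $0<\eta\le1/3$ such that both modified pairs have $\mathrm E^*>\rho(L+M\log3)$.

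*One test cannot do well on both pairs.* Let $\mathbf g$ be the tuple with $g_a$ at index $1$, $g_{-\delta}$ at index $2$, $g_{1/2}$ at the $s-1$ indices $3,\dots,s+1$, and $g_0$ elsewhere. Consider the outlier set $\{1,3,\dots,s+1\}$ under Pair I and the outlier set $\{2,3,\dots,s+1\}$ under Pair II.

Both laws of the data dominate the measure $e^{-n(L+M\log3)}\mathbb P_{\mathbf g}$. Under $\mathbb P_{\mathbf g}$, any test declares at least one of these two sets with probability at most $1/2$. Hence $\mathrm E(\Phi)\le L+M\log3$ on at least one pair. This proves the first assertion and gives $\rho(\Phi)\ge s$. Finally, (5) gives $\rho(\Phi^{\rm TM})\le s$. ∎

### D. Proof of Theorem 3

By (2), the updated reference in [1] minimizes the row sum of $(D_{ij})$ within the retained set. The known-count test of [7] declares the $s$ sequences farthest from the pool of all the others, which by (2) are those with the largest row sums.

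Parts 1 and 3 use distributions on a small scale $h$. Fix $0<\delta<1/(100M)$, and now let $g_x$ be uniform on the interval $[hx,hx+h^2]$, which we call *bump $x$*. For a distribution on finitely many bumps, define its *position* as the mean of the labels $x$ under the bump masses. Let $p_i$ be the position of $\hat Q_i$. Since $\varphi(y)=\varphi(0)+y\varphi'(0)+O(y^2)$,

$$D_{ij}/h^2=(p_i-p_j)^2+O(h)+O\big(1/(nh^2)\big),\tag{15}$$

uniformly in the data. The same estimate without the last term holds for population MMDs.

Every comparison of positions below has a positive margin depending only on $\delta$ and $M$. By (15), it transfers to the MMDs when $h$ is small and $n$ is large. Row sums of squared position differences within a set are ordered by distance from the mean position of that set.

*Part 1.* For large $L$, let

$$f_{\rm A}=g_1,\qquad f_{\rm N}=e^{-L}g_0+e^{-\delta L}g_{-1-\delta^3}+c\,(g_{-\delta}+g_{-3\delta}),$$

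where $c\ge1/4$ is the normalizing weight. Outliers have position $1$, and nominal positions lie in $[-1-\delta^3,0]$. Let $q_i$ and $t_i$ be the masses of $\hat Q_i$ on bumps $0$ and $-1-\delta^3$. For nominal $i$,

$$-t_i-\delta^3-3\delta\le p_i\le-\delta(1-q_i).\tag{16}$$

Call an ordered pair $(r,j)$ of nominal indices *critical* if $|p_j-p_r|\ge1-p_r-\delta^3$. If $(r,j)$ is not critical, then $j$ is closer to $r$ than every outlier is. If it is critical, the bound $|p_j-p_r|\le1+\delta^3$ and (16) give

$$p_r\ge-2\delta^3,\qquad q_r\ge1-2\delta^2,\qquad p_j\le-1+\delta^3,\qquad t_j\ge1-5\delta.\tag{17}$$

The same reasoning shows that any finite-cost feasible triple in (4) has $R$-mass at least $1-2\delta^2$ on bump $0$. By (5) and (13),

$$\mathrm E(\Phi^{\rm TM})\ge(M-2s)\big((1-2\delta^2)L-\log2\big).\tag{18}$$

Next, consider the event that each nominal sequence lies entirely in one bump, as follows:

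- one sequence $r$ lies in bump $0$;
- one sequence $j$ lies in bump $-1-\delta^3$;
- $\lfloor M/2\rfloor$ sequences, including the start, lie in bump $-\delta$;
- the remaining $\lceil M/2\rceil-s-2\ge0$ lie in bump $-3\delta$.

Exactly $\lceil M/2\rceil-1$ sequences are farther from the start than $r$, so $r$ becomes the reference. Sequence $j$ is farther from $r$ than the outliers, so $\Phi(0)$ errs. Therefore

$$\mathbb P_{\mathcal B}\{\Phi_n(0)\text{ errs}\}\ge M^{-1}e^{-n((1+\delta)L+M\log4)}.\tag{19}$$

It remains to show that updates do not change the exponent. Let $\mathcal W$ be the event

$$\sum_{i\notin\mathcal B}(q_i+\delta t_i)\le1+\delta+\delta^2.$$

We have $\mathbb E\exp\{nL\sum_{i\notin\mathcal B}(q_i+\delta t_i)\}\le3^{nM}$, so Markov's inequality gives

$$\mathbb P_{\mathcal B}(\mathcal W^c)\le e^{-n((1+\delta+\delta^2)L-M\log3)}.\tag{20}$$

Suppose that $\mathcal W$ occurs. If a critical pair $(r,j)$ exists, (17) gives $q_i+\delta t_i\le8\delta^2$ for every other nominal index. By (16),

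$$-12\delta\le p_i\le-\delta/2\qquad\text{for nominal }i\notin\{r,j\}.\tag{21}$$

In particular, there is at most one critical pair. Three facts follow on $\mathcal W$.

*(a) The first reference is nominal.* If the start is an outlier, the nominal sequences occupy the first $M-s\ge\lceil M/2\rceil$ ranks. If the start is nominal, at most one nominal sequence can precede an outlier. The outliers then have ranks at most $s+1<\lceil M/2\rceil$.

*(b) A wrong round with a nominal reference repeats forever.* Its reference must be $r$, and it declares $j$ together with $s-1$ outliers. The retained set consists of one outlier, $r$, and the sequences in (21). Its mean position lies in $(0,1/4]$, because $12\delta M<1$ and $M-s\ge4$. By (17) and (21), $r$ is nearest to this mean and remains the reference.

*(c) A correct round is followed by a correct round.* The retained set is nominal, so the next reference is nominal. This suffices if there is no critical pair. Otherwise the retained mean is at most $-(1-\delta^3)/M<-12\delta$. Every sequence in (21) is then nearer to the mean than $r$, so the next reference is not $r$.

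On $\mathcal W$, all rounds are therefore correct or all are wrong. The error probabilities of $\Phi(l)$ and $\Phi(0)$ differ by at most (20). When $\delta^2L>M\log12$, this is exponentially smaller than (19). Thus the two exponents agree under every $\mathrm H_{\mathcal B}$, and they are at most $(1+\delta)L+M\log4$. Comparing with (18), first for small $\delta$ and then for large $L$, proves Part 1.

*Part 2.* Let $o$ be the outlier. Suppose that

$$\|Z_o-Z_r\|^2>\|Z_j-Z_r\|^2+\frac2{n-1}\quad\text{for all distinct nominal }j,r.$$

By (1), $o$ ranks first from every nominal sequence and last from itself. Since $1<\lceil M/2\rceil<M$, the first reference is nominal and every round is correct. Lemma 1(a) and Theorem 1 now give

$$\mathrm E(\Phi(l))\ge\Gamma(1,1)\ge\frac{\Gamma(1,M-2)}{M-2}=\frac{\mathrm E^*}{M-2}.$$

Thus $\rho(\Phi(l))\le M-2$, and Part 1 gives equality.

*Part 3.* Take $f_{\rm N}=\frac12(g_{-\delta}+g_\delta)$ and $f_{\rm A}=\frac13(g_1+g_2+g_M)$. This pair is separated, so $\Phi^{\rm TM}$ makes no error for large $n$.

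Suppose that one outlier lies in bump $2$ and the other outliers, including the start, lie in bump $1$. Suppose also that $\lceil M/2\rceil-1$ nominal sequences lie in bump $-\delta$ and the rest lie in bump $\delta$. The outlier in bump $2$ becomes the reference, and $\Phi(0)$ declares only nominal sequences.

For the test of [7], suppose that one outlier lies in bump $M$, the other outliers lie in bump $1$, and all nominal sequences lie in bump $\delta$. The mean position exceeds $1$. The outliers in bump $1$ therefore have smaller row sums than the nominal sequences, and the test errs.

Each of these events has probability at least $3^{-nM}/M$, so both exponents are finite. ∎

### E. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Let $t=|\mathcal B|$. The maximum defining $\lambda_t(\alpha)$ is attained at some $(P',R')$, by Lemma 1(a) and (K3). Let $(P,R)$ be feasible for $G_t(\alpha)$ with finite cost. Move $(P',R')$ towards $(f_{\rm N},f_{\rm N})$ until $\mathrm{MMD}(P',R')=\mathrm{MMD}(P,R)$. Its cost under $\mathrm H_{\rm r}$ stays at most $\alpha$.

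Let $\mathbf Q$ equal $P$ on $\mathcal B$ and $R$ elsewhere, and define $\mathbf Q'$ from $(P',R')$ in the same way. Then $d(\mathbf Q)=d(\mathbf Q')$. Apply Lemma 2 to $\mathrm H_{\mathcal B}$ and $\mathrm H_{\rm r}$, with $\psi_n$ the conditional probability of declaring $\mathrm H_{\rm r}$. Since $\mathrm E_{\rm FA}>\alpha$, we obtain $\mathrm E_{\zeta_{\mathcal B}}\le C_{\mathcal B}(\mathbf Q)$. Taking the infimum proves the converse.

For achievability, let $m_{\mathcal B}(\mathbf Q)$ be the squared MMD between the averages of the $Q_i$ over $\mathcal B$ and over its complement. The statistic in (7) is $m_{\mathcal B}(\hat{\mathbf Q})+O(1/n)$.

For large $n$, a false alarm implies $m_{\mathcal B}(\hat{\mathbf Q})\ge\lambda_{|\mathcal B|}(\alpha)+\gamma/2$ for some $\mathcal B\in\mathcal S$. By convexity, the cost under $\mathrm H_{\rm r}$ exceeds $\alpha$ on this closed set. Its infimum there is attained or infinite, so Lemma 1(a) gives $\mathrm E_{\rm FA}>\alpha$.

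Lemma 1(a) also gives

$$\mathrm E_{\zeta_{\mathcal B}}\ge\inf\{C_{\mathcal B}(\mathbf Q):m_{\mathcal B}(\mathbf Q)\le\lambda_t(\alpha)+\gamma\}.$$

As $\gamma\downarrow0$, the right side increases to its value at $\gamma=0$. By convexity, that value is $G_t(\alpha)$. ∎

*Proof of Theorem 5.* We construct two separated pairs that produce the same pairwise MMDs at small cost, one with two outliers and one with a single outlier.

For small $a>0$, let $f'_{\rm N}$ and $f'_{\rm A}$ be uniform on $[0,a]$ and $[4a,5a]$. This pair is separated, since $\mathrm{MMD}(P,R)\ge3a-O(a^2)$ and $\mathrm{MMD}(Q,R)\le a$. Put $b_1'=\mu_{f'_{\rm A}}-\mu_{f'_{\rm N}}$, so that $0<\|b_1'\|\le4a$.

With $a$ fixed, take a much smaller $x>0$, and let $u_y$ be uniform on $[y,y+x^2]$. Define

$$f_{\rm N}=u_0,\qquad f_{\rm A}=(1-\eta)u_x+\eta u_1.$$

By the intermediate value theorem, we can choose $\eta\in(0,1)$ so that $b_1=\mu_{f_{\rm A}}-\mu_{f_{\rm N}}$ has the same norm as $b_1'$. As $x\to0$, we have $\eta\to\|b_1'\|/\|\varphi(1)-\varphi(0)\|$. Hence $\eta\le8a$ for small $x$.

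This pair is also separated. The function $y\mapsto ye^{-y^2/2}$ is the unit vector $\varphi'(0)$ of $\mathcal H$. Integrating it against $P-R$ gives $\mathrm{MMD}(P,R)\ge x/2-x^2$, whereas $\mathrm{MMD}(Q,R)\le x^2$.

Let $b_2=\mu_{u_x}-\mu_{u_0}$. As $x\to0$, we have $b_2/x\to\varphi'(0)$. The cosine of the angle between $b_1$ and $b_2$ therefore tends to

$$\frac{e^{-1/2}}{\|\varphi(1)-\varphi(0)\|}\in(0,3/4).$$

The space $V_{f'_{\rm N}}$ in (8) is dense. It thus contains orthonormal vectors $e_1,e_2$, independent of $x$, with $\langle e_1,b_1'\rangle>\frac34\|b_1'\|$ and $e_2\perp b_1'$. For small $x$, their span contains a vector $b_2'$ such that

$$\|b_2'\|=\|b_2\|,\qquad\langle b_1',b_2'\rangle=\langle b_1,b_2\rangle.$$

We can write $b_2'=\int\varphi\,h\,df'_{\rm N}$, where $\int h\,df'_{\rm N}=0$ and $\sup|h|=O(x)$. The tuples

$$\mathbf Q=(f_{\rm A},u_x,f_{\rm N},\dots,f_{\rm N}),\qquad\mathbf Q'=(f'_{\rm A},(1+h)f'_{\rm N},f'_{\rm N},\dots,f'_{\rm N})$$

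then satisfy $d(\mathbf Q)=d(\mathbf Q')$.

Under $(f_{\rm N},f_{\rm A})$ with outlier set $\{1,2\}$, the cost of $\mathbf Q$ is $-\log(1-\eta)$. Under $(f'_{\rm N},f'_{\rm A})$ with outlier set $\{1\}$, the cost of $\mathbf Q'$ is $O(x^2)$. Choose $a$ and then $x$ so that both costs are at most $\varepsilon$.

By Lemma 2, the total error probability has exponent at most $\varepsilon$ in one of these two cases. That exponent equals $\min\{\mathrm E_{\beta_{\mathcal B}},\mathrm E_{\zeta_{\mathcal B}}\}$ for the corresponding outlier set $\mathcal B$. ∎
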